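\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Pe{\mathbb{P}_e}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}

\title{The Exact Trade-off Between Measurements and SNR in Compressive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the amplitude $\mu$ needed to locate the non-zero entry of a
one-sparse vector in $\R^n$ from $m$ adaptive noisy measurements with error
probability $\delta$. There is a transition of constant width at
$L=\log_\lambda\log n$ measurements, where $\lambda=(1+\sqrt3)/2$. Above it,
$\mu^2=(2+o(1))\,n\log(1/\delta)/(m-L)$ is necessary and sufficient. Below it,
the required SNR grows doubly exponentially in $L-m$, and we find the exact
exponent.
\end{abstract}

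\section{Introduction}
\emph{Compressive binary search} (CBS) \cite{DA} addresses the following
problem. A vector $\bm{x}\in\R^n$ has one non-zero entry, whose position $j$ and
amplitude $\mu>0$ are both unknown. We must recover $j$ from
\[
y_i=\langle\bm{a}_i,\bm{x}\rangle+z_i,\qquad i=1,\dots,m,
\]
where each unit vector $\bm{a}_i$ may depend on the earlier observations and the
$z_i$ are independent $\cN(0,1)$ variables. Write $\Pe$ for the probability of
returning a wrong index. Malloy and Nowak \cite[Theorem~1]{MN} proved that, for
dyadic $n$ and $m\ge2\log_2n$, their version of CBS has $\Pe\le\delta$ whenever
\begin{equation}\label{eq:MN}
\mu^2\ge\frac{16n}{m}\log\Big(\frac1{2\delta}+1\Big).
\end{equation}
Davenport and Arias-Castro \cite{DA} ask whether this bound or their lower bound
can be tightened. Results in neighboring models give two partial answers. With a
budget on expected energy and no limit on the number of measurements, the
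constant $2$ is attainable \cite{CT}. In stable sparse recovery, the number of
measurements needed is of order $\log\log n$, with upper and lower bounds that
differ by a constant factor \cite{IPW,PW}.

This paper finds the exact trade-off between the two resources. Call a (possibly
randomized) procedure \emph{$(\mu_0,\delta)$-reliable} if $\Pe\le\delta$ for
every $j$ and every $\mu\ge\mu_0$. Let $\mu_*=\mu_*(n,m,\delta)$ be the infimum
of the $\mu_0$ for which such a procedure exists. With natural logarithms, put
\[
\lambda=\frac{1+\sqrt3}{2},\qquad
L=\frac{\log\log n}{\log\lambda}\approx3.21\log\log n .
\]
We prove that, as $n\to\infty$ and $m-L\to\infty$ at any rates,
\begin{equation}\label{eq:main}
\mu_*^2=(2+o(1))\,\frac{n}{m-L}\,\log\frac1\delta .
\end{equation}
To describe smaller $m$, let
\[
F_{-1}=0,\quad F_0=1,\quad F_t=F_{t-1}+\tfrac12F_{t-2},
\]
and let $g=(\log n)/(F_m-1)$, which is of order $\lambda^{L-m}$. For
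$2\le m\le L+O(1)$ and large $n$ we prove
\begin{equation}\label{eq:sub}
\frac{e^{g}}{(2+g)^{C}}\le\frac{\mu_*^2}{n\log(1/\delta)}\le Ce^{g}
\end{equation}
for a constant $C$. Both statements are uniform over $\delta\in(0,\delta_0]$ for
any fixed $\delta_0<1$. Thus $\delta$ may be constant, or may vanish arbitrarily
fast.

\section{Main Result}
Throughout, $\Lambda=\log(1/\delta)$, $\Lambda_0=\log(1/\delta_0)$ and $D=m-L$.
Since $\lambda^2=\lambda+\frac12$, induction gives
\begin{equation}\label{eq:F}
\lambda^{t-1}\le F_t\le\lambda^t\qquad(t\ge0).
\end{equation}
We may use sensing vectors of norm $a<1$: measure along the corresponding unit
vector, multiply by $a$, and add independent $\cN(0,1-a^2)$ noise. Consequently
we may also pad $\bm{x}$ with dummy coordinates equal to zero.

Our basic routine is \emph{chained ratio search} (CRS), shown in
Fig.~\ref{fig:crs}. It splits the current support into many parts and gives each
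part its own level in the sensing vector. Dividing the observation by an estimate
of $\mu$ reveals the level, and hence the part. The smaller support raises the
SNR, which permits a finer split. This mechanism is due to Indyk, Price and
Woodruff \cite{IPW}, who take a fresh reference measurement for every split. CRS
instead turns each decoded observation into the reference for the next one. The
resolution of a step is then set by the SNR of the \emph{previous} step, and this
delay produces the recurrence for $F_t$.

\begin{figure}[t]\small
\fbox{\parbox{3.3in}{\underline{\bf Chained Ratio Search (CRS)}\\[3pt]
input: a set $S_0$ of dyadic size $N$, an integer $k\ge3$\\
exponents: $k_1=0$, \ $k_2=k_3=k$, and for $t\ge3$\\
\hspace*{1.2em}$k_{t+1}=k_t+\lfloor(k_{t-1}-1)/2\rfloor$\\[3pt]
for $t=1,2,\dots$, while $|S_{t-1}|>1$\\[2pt]
1) cut $S_{t-1}$ into $q_t=\min\{2^{k_t},|S_{t-1}|\}$ equal parts,\\
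\hspace*{1.2em}with levels $1+i/q_t$, \ $i=0,\dots,q_t-1$\\
2) on each part, set $\bm{a}_t$ to its level divided by\\
\hspace*{1.2em}$2|S_{t-1}|^{1/2}$; set $\bm{a}_t=0$ outside $S_{t-1}$\\
3) observe $y_t$ and put $u_t=2|S_{t-1}|^{1/2}y_t$\\
4) let $w_t$ be the level nearest to $u_t/\hat\mu_{t-1}$ and $S_t$ its\\
\hspace*{1.2em}part (for $t=1$, take $w_1=1$ and $S_1=S_0$)\\
5) put $\hat\mu_t=u_t/w_t$\\[3pt]
output: the one remaining index
}}
\caption{Chained ratio search.}
\label{fig:crs}
\end{figure}

When $D$ is large and $\mu$ is near the threshold (\ref{eq:main}), single
measurements are too noisy for CRS to start, so two stages precede it. Fix
$\epsilon\in(0,\frac14]$, choose $c\ge1$ with
$\delta_0^{\epsilon}+6\delta_0^{c-1}\le1$, and set
\[
R=\lceil2/\epsilon\rceil,\qquad K=\lceil4^9Rc/\epsilon^2\rceil,\qquad
d=\lceil n/K\rceil .
\]
The three stages have budgets $m_1=m-m_2-m_3$, $m_2=\lceil\epsilon D\rceil$ and
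$m_3=\lceil L\rceil+2$. Note that
\begin{equation}\label{eq:m1}
(1-\epsilon)D-4\le m_1\le D .
\end{equation}

\emph{Stage 1} pads $\bm{x}$ to $K$ blocks of length $d$ and retains $R$ of them.
A block is measured with its indicator vector divided by $\sqrt d$. There are two
versions.
\begin{itemize}
\item \emph{Sequential screening.} Let $\nu=\sqrt{2(1+4\epsilon)K\Lambda/m_1}$.
All blocks start active, with score $0$. Repeatedly measure an active block that
has been measured least often, add $\nu y-\nu^2/2$ to its score, and discard it
if the score is at most $-(1+\epsilon)\Lambda$. Stop when $R$ blocks are active.
If this has not happened after $m_1$ measurements, give up.
\item \emph{Uniform screening.} Measure every block $\lfloor m_1/K\rfloor$ times
and retain the $R$ blocks with the largest sums. Like CBS, this version uses
neither $\delta$ nor $\mu$.
\end{itemize}

\emph{Stage 2} pads the $Rd$ retained indices to the least dyadic size $N\ge Rd$,
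and cuts them into $G=\min\{N,2^{\lceil\log_2D\rceil}\}$ equal groups. It selects
one group by running the algorithm of \cite{MN} with $m_2$ measurements, using
the normalized indicators of the groups as coordinate vectors.

\emph{Stage 3} runs CRS with $k=3$ on the selected group.

\begin{thm}\label{thm:up}
There is a constant $C=C(\epsilon,\delta_0)$ such that the following hold for all
$\delta\in(0,\delta_0]$, each with at most $m$ measurements.

(a) For all $n,m\ge2$, CRS with a suitable $k=k(n,m)$ has $\Pe\le\delta$ whenever
$\mu^2\ge2^{19}\,n\,e^{g}\log(2/\delta)$.

(b) If $n,D\ge C$, the three-stage procedure with sequential screening has
$\Pe\le\delta$ whenever
\[
\mu^2\ge(2+14\epsilon)\,\frac{n}{m-L}\,\log\frac1\delta .
\]

(c) If $n,D\ge C$, the three-stage procedure with uniform screening satisfies,
for all $\mu>0$,
\[
\Pe\le C\exp\Big(-(1-2\epsilon)\frac{(m-L)\mu^2}{2n}\Big).
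\]
\end{thm}

\begin{proof}
We use $\mathbb{P}(|z|\ge s)\le e^{-s^2/2}$ for $z\sim\cN(0,1)$, and
$\min\{1,(e^s-1)^{-1}\}\le2e^{-s}$ for $s>0$.

\emph{Step 1: analysis of CRS.} We show that CRS stops within $t\ge2$
measurements if
\begin{equation}\label{eq:count}
2(k-2)(F_t-1)\ge\log_2N,
\end{equation}
and that, when $j\in S_0$,
\begin{equation}\label{eq:crs}
\Pe\le2e^{-\gamma},\qquad\gamma=\frac{\mu^2}{4^{k+5}N}.
\end{equation}
For $s\ge3$ we have $k_{s+1}-2\ge(k_s-2)+\frac12(k_{s-1}-2)$. Hence
$k_s-2\ge(k-2)F_{s-2}$ for all $s\ge2$. Since $F_{s-2}=2(F_s-F_{s-1})$, summing
gives $\sum_{s\le t}k_s\ge2(k-2)(F_t-1)$, which proves the first claim.

For the second, $z_t^2\le2^t\gamma$ holds for all $t$ except with probability
$\sum_{t\ge1}e^{-2^{t-1}\gamma}\le(e^\gamma-1)^{-1}$. It suffices to show that
CRS is correct on this event. The noise in $u_t$ is then at most $\eta_t\mu$ in
absolute value, where
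\[
\eta_t=2\sqrt{2^t\gamma\,|S_{t-1}|}\,/\mu .
\]
We have $\eta_1\le\eta_2=2^{-k-3}$. If step $t\ge3$ is executed, then
$q_{t-1}=2^{k_{t-1}}$, so $\eta_t=\eta_{t-1}2^{-(k_{t-1}-1)/2}$. By induction,
every executed step satisfies
\[
\eta_t\le2^{-k_{t+1}-3}\le2^{-k_t-3}.
\]
Now let $t\ge2$ and suppose $j\in S_{t-1}$. Then $w_{t-1}\ge1$ was the true
level, so $|\hat\mu_{t-1}-\mu|\le\eta_{t-1}\mu$. If $w\in[1,2)$ is the level of
$j$ at step $t$, then
\[
\Big|\frac{u_t}{\hat\mu_{t-1}}-w\Big|
\le\frac{\eta_t+2\eta_{t-1}}{1-\eta_{t-1}}
\le\frac37\,2^{-k_t}<\frac1{2q_t}.
\]
Hence $w_t=w$ and $j\in S_t$. This proves (\ref{eq:crs}).

For (a), pad to a dyadic size $N<2n$ and take
$k=2+\lceil(\log_2N)/(2F_m-2)\rceil$. Then (\ref{eq:count}) holds with $t=m$.
Since $F_m/(F_m-1)\le3$,
\[
4^{k+5}N\le2^{16}N^{F_m/(F_m-1)}\le2^{19}ne^g,
\]
and (\ref{eq:crs}) gives (a).

\emph{Step 2: Stages 2 and 3.} From now on $n$ and $D$ are large in terms of
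$\epsilon$ and $\delta_0$. Put $\xi=D\mu^2/(2n)$ and suppose that Stage 1
retained $j$. We have $N\le2Rd\le4Rn/K\le n$.

Stage 2 is a search in dimension $G<2D$ at amplitude $\mu\sqrt{G/N}$, and
$m_2\ge2\log_2G$. By (\ref{eq:MN}) it fails with probability at most
$\frac12(e^s-1)^{-1}$, where
\[
s=\frac{m_2\mu^2}{16N}\ge\frac{\epsilon K}{32R}\,\xi\ge c\,\xi .
\]
If $G=N$, Stage 3 has nothing to do. Otherwise $G\ge D$, and (\ref{eq:crs})
applies to a set of size $N/G$ with
\[
\gamma=\frac{\mu^2G}{4^8N}\ge\frac{2K}{4^9R}\,\xi\ge c\,\xi .
\]
Stage 3 stays within its budget by (\ref{eq:count}), because (\ref{eq:F}) gives
$2(F_{m_3}-1)\ge2\lambda\log n-2\ge\log_2n$ for $n\ge5$. Together, Stages 2 and 3
fail with probability at most $4e^{-c\xi}$.

\emph{Step 3: sequential screening.} We have $n\le Kd\le n+K$ and
$2(1+4\epsilon)/(1-\epsilon)<2+14\epsilon$. By (\ref{eq:m1}), the hypothesis of
(b) therefore implies $\mu/\sqrt d\ge\nu$. It also implies $\xi\ge\Lambda$.

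An observation $y$ of the block containing $j$ satisfies
$\E\,e^{-\nu y+\nu^2/2}=e^{\nu^2-\nu\mu/\sqrt d}\le1$. So the exponential of minus
its score is a supermartingale. By the maximal inequality, this block is
discarded with probability at most $\delta^{1+\epsilon}$.

Next we bound the probability of giving up. The successive observations of empty
blocks can be read off one i.i.d.\ $\cN(0,1)$ sequence $\zeta_1,\zeta_2,\dots$.
Let $T=\lceil(1-\epsilon)m_1\rceil$ and $M=\sqrt{2c\Lambda+2\log m_1}$. Except
with probability $2\delta^c$,
\begin{equation}\label{eq:zeta}
\sum_{i\le T}\zeta_i\le\sqrt{2cm_1\Lambda},\qquad\max_{i\le T}|\zeta_i|\le M .
\end{equation}
Suppose that (\ref{eq:zeta}) holds and the stage gives up. More than $R$ blocks
were active throughout, and a least measured one was always chosen. So the block
containing $j$ was measured at most $m_1/R+1\le\epsilon m_1$ times, and at least
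$T$ measurements went to empty blocks.

Just after the $T$th of these, the scores of the empty blocks sum to
$\nu\sum_{i\le T}\zeta_i-T\nu^2/2$. Each of these scores is at least
$-(1+\epsilon)\Lambda-\nu M-\nu^2/2$, since only active blocks are updated. Hence
\[
\frac{T\nu^2}2\le K\Big((1+\epsilon)\Lambda+\nu M+\frac{\nu^2}2\Big)
+\nu\sqrt{2cm_1\Lambda}.
\]
Divide by $K\Lambda$, and use $\nu^2\le4K\Lambda/m_1$ on the right:
\begin{align*}
(1-\epsilon)(1+4\epsilon)\le{}&1+\epsilon+\sqrt{\frac{8c}{K}}+\frac{2K}{m_1}\\
&+\sqrt{\frac{8K\,(c+\Lambda_0^{-1}\log m_1)}{m_1}} .
\end{align*}
The left side is at least $1+2\epsilon$, while $\sqrt{8c/K}\le\epsilon/2$. This
is a contradiction for large $m_1$. So the stage gives up with probability at
most $2\delta^c$. With Step 2 we obtain
$\Pe\le\delta^{1+\epsilon}+6\delta^c\le\delta$, which is (b).

\emph{Step 4: uniform screening.} If the block containing $j$ is not retained,
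its sum is at most the average of the sums of some $R$ empty blocks. For each
choice of these blocks, the difference divided by $\lfloor m_1/K\rfloor^{1/2}$ is
Gaussian with mean $\mu(\lfloor m_1/K\rfloor/d)^{1/2}$ and variance $1+1/R$. So
Stage 1 fails with probability at most
\[
K^R\exp\Big(-\frac{(m_1-K)\mu^2}{2(n+K)(1+\epsilon/2)}\Big)
\le K^Re^{-(1-2\epsilon)\xi},
\]
by (\ref{eq:m1}). Adding $4e^{-c\xi}$ gives (c).
\end{proof}

The next theorem shows that no procedure does better. In particular, none can
avoid the one-step delay of CRS, and none can make the $L$ measurements spent on
localization count towards reliability as well. Theorems~\ref{thm:up} and
\ref{thm:low} together give (\ref{eq:main}) and (\ref{eq:sub}).

\begin{thm}\label{thm:low}
Fix $\delta_0\in(0,1)$, $\alpha>0$ and $B\ge0$. There is a constant $C$ such that
the following hold for all $n\ge C$ and all $\delta\in(0,\delta_0]$.

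(a) If $D\ge C$, then $\mu_*^2\ge(2-\alpha)\,n\Lambda/D$.

(b) If $2\le m\le L+B$, then $\mu_*^2\ge(2+g)^{-C}\,n\,e^g\Lambda$.
\end{thm}

\begin{proof}
Fix a $(\mu_0,\delta)$-reliable procedure with output $\hat J$, and a new
parameter $\epsilon\in(0,\frac18]$. Put
\[
\rho=\max\Big\{1,\frac{\mu_0^2}{n\Lambda}\Big\},\quad\beta=\log\rho,\quad
\kappa=\log\frac{1+\beta}{\epsilon},
\]
and let $h$ be the binary entropy function. We claim that every integer
$r\in[0,m]$ with
\begin{equation}\label{eq:hyp}
(F_r-1)\beta+134\,\kappa\lambda^r\le\log n
\end{equation}
satisfies
\begin{equation}\label{eq:concl}
(1+3\epsilon)\frac{(m-r)\mu_0^2}{2n}\ge(1-5\epsilon)\Lambda-h(4\epsilon).
\end{equation}
Steps 1--3 prove the claim, and Step 4 deduces the theorem.

\emph{Step 1: change of measure.} Let $J$ be uniform on $\{1,\dots,n\}$ and let
$W\sim\cN(1+\epsilon,\epsilon^4)$, independent of each other and of the
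procedure's own randomness. Under the law $P$, the procedure is run on the vector
with entry $W\mu_0$ at position $J$. Under the law $Q$, its first $m-r$
observations are pure $\cN(0,1)$ noise, and for $t=1,\dots,r$
\[
y_{m-r+t}=W\mu_0\,a_{m-r+t,J}+\sigma_tz_t,\quad
\sigma_t^2=1+\epsilon\Lambda2^{-t},
\]
with fresh $\cN(0,1)$ variables $z_t$. Here $a_{i,J}$ is entry $J$ of $\bm{a}_i$.

Under $Q$, the first $m-r$ sensing vectors are independent of $(J,W)$, and
$\E W^2\le1+3\epsilon$. Raising a unit variance to $\sigma_t^2$ costs at most
$(\sigma_t^2-1)/2$ in relative entropy. The chain rule therefore gives
\[
\mathrm{KL}(Q\|P)\le(1+3\epsilon)\frac{(m-r)\mu_0^2}{2n}+\frac{\epsilon\Lambda}2 .
\]
The event $\mathcal{A}=\{\hat J\ne J,\ 1\le W\le2\}$ has
$P(\mathcal{A})\le\delta$. We will show that (\ref{eq:hyp}) forces
$Q(\mathcal{A})\ge1-4\epsilon$. The data processing inequality then gives
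$\mathrm{KL}(Q\|P)\ge(1-4\epsilon)\Lambda-h(4\epsilon)$, and (\ref{eq:concl})
follows.

\emph{Step 2: a likelihood ratio.} Work under $Q$. Condition on the procedure's
randomness and on the first $m-r$ observations, which leaves the law of $(J,W)$
unchanged. Write
\[
Y_t=\frac{y_{m-r+t}}{\sigma_t}=WA_t+z_t,\qquad
A_t=\frac{\mu_0\,a_{m-r+t,J}}{\sigma_t}.
\]
Then $A_t$ is a function of $(J,Y_1,\dots,Y_{t-1})$. Given these variables, $W$
is Gaussian with variance $1/p_{t-1}$, where
\[
p_{t-1}=\epsilon^{-4}+\sum_{s<t}A_s^2\ \ge1 .
\]
So $Y_t$ is conditionally Gaussian with variance $1+A_t^2/p_{t-1}$, and its
conditional density $f_t$ satisfies
\begin{equation}\label{eq:dens}
f_t\le\sqrt{p_{t-1}/(1+A_t^2)} .
\end{equation}
Define a probability density $\psi$ on $\R$, and ratios $\ell_t$, by $\ell_0=1$
and
\[
\psi(y)=\frac{1}{2(e+|y|)\log^2(e+|y|)},\quad
\ell_t=\prod_{s\le t}\frac{f_s(Y_s)}{\psi(Y_s)}.
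\]
If $\phi_1,\dots,\phi_n$ are non-negative functions of $(Y_1,\dots,Y_t)$ with sum
at most $1$, then
\begin{equation}\label{eq:key}
\E\Big[\frac{\phi_J}{\ell_t}\Big]
=\frac1n\sum_{i=1}^n\int_{\R^t}\phi_i(\bm{y})\prod_{s\le t}\psi(y_s)\,d\bm{y}
\le\frac1n .
\end{equation}

Let $v_t=2^t/\epsilon\ge16$. Applied at time $t-1$ with $\phi_i=a_{m-r+t,i}^2$,
inequality (\ref{eq:key}) gives
$\E[A_t^2/\ell_{t-1}]\le\mu_0^2/(n\sigma_t^2)\le\rho v_t$. Since
$\sum_t1/v_t\le\epsilon$, the inequalities of Markov and Chebyshev show that,
with probability at least $1-3\epsilon$,
\begin{equation}\label{eq:good}
1\le W\le2,\qquad z_t^2\le v_t,\qquad A_t^2\le v_t^2\rho\,\ell_{t-1}
\end{equation}
for all $t=1,\dots,r$. Applied at time $r$ with $\phi_i$ the indicator of
$\{\hat J=i\}$, inequality (\ref{eq:key}) gives
$Q(\hat J=J,\ \ell_r\le\epsilon n)\le\epsilon$. It thus remains to show that
(\ref{eq:hyp}) and (\ref{eq:good}) imply $\ell_r\le\epsilon n$.

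\emph{Step 3: growth of the ratio.} Assume (\ref{eq:good}). Then
\[
e+|Y_t|\le e+2|A_t|+\sqrt{v_t}\le v_t\sqrt{1+A_t^2}.
\]
Combining this with (\ref{eq:dens}) gives
\begin{equation}\label{eq:ratio}
\frac{\ell_t}{\ell_{t-1}}\le2v_t\sqrt{p_{t-1}}\,
\log^2\Big(v_t\sqrt{1+A_t^2}\Big).
\end{equation}
The strength $A_t$ of the current measurement survives only inside the logarithm.
This is the source of the delay.

Put $b_{-1}=0$ and $b_t=\max_{0\le s\le t}\log(\rho\ell_s)$. This sequence is
non-decreasing, and $b_0=\beta$. By (\ref{eq:good}),
\[
1+A_t^2\le2v_t^2e^{b_{t-1}},\qquad p_{t-1}\le v_t^4e^{b_{t-2}} .
\]
In particular, the logarithm in (\ref{eq:ratio}) is at most $v_t(1+b_{t-1})$.
Hence $\ell_t/\ell_{t-1}\le v_t^6e^{b_{t-2}/2}(1+b_{t-1})^2$, and
\begin{equation}\label{eq:rec}
b_t\le b_{t-1}+\tfrac12b_{t-2}+2\log(1+b_{t-1})+6\log v_t .
\end{equation}
A crude consequence is $b_t\le\frac72b_{t-1}+6v_t$, which gives
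$1+b_t\le16^te^{\kappa}$ by induction. Since $\kappa\ge3\log2$, the last two
terms of (\ref{eq:rec}) then total at most $14t\log2+8\kappa\le13t\kappa$.
Unrolling (\ref{eq:rec}), and using (\ref{eq:F}) and
$\sum_{t\ge1}t\lambda^{-t}=\lambda/(\lambda-1)^2<10.2$, we get
\[
b_r\le F_r\beta+13\kappa\sum_{t=1}^rtF_{r-t}\le F_r\beta+133\,\kappa\lambda^r .
\]
By (\ref{eq:hyp}), $\log\ell_r\le b_r-\beta\le\log n-\kappa\le\log(\epsilon n)$.
This proves the claim.

\emph{Step 4: choice of $r$.} Let $s_\epsilon=\log_\lambda(134\log(1/\epsilon))$,
and take $n$ so large that $L\ge s_\epsilon$. If $\rho=1$, then
$r=\min\{m,\lfloor L-s_\epsilon\rfloor\}$ satisfies (\ref{eq:hyp}), and
(\ref{eq:concl}) yields
\begin{equation}\label{eq:final}
\mu_0^2\ge\frac{2\theta_\epsilon\,n\Lambda}{\max\{D,0\}+s_\epsilon+1},
\end{equation}
where $\theta_\epsilon=(1-5\epsilon-h(4\epsilon)/\Lambda_0)/(1+3\epsilon)$. If
$\rho>1$ and $D\ge2$, then $\mu_0^2>n\Lambda\ge2n\Lambda/D$. Since
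$\theta_\epsilon\to1$ as $\epsilon\to0$, part (a) follows by taking $\epsilon$
small and then $D$ large.

For (b), fix $\epsilon$ with $\theta_\epsilon>0$. There is a constant
$c'=c'(\delta_0,B)>0$ with $\mu_0^2\ge c'\rho\,n\Lambda$. This follows from
(\ref{eq:final}) if $\rho=1$, and from the definition of $\rho$ otherwise. For
$r=m$, inequality (\ref{eq:concl}) is false, so (\ref{eq:hyp}) is false too.
Since $F_m-1\ge F_m/3\ge\lambda^{m-1}/3$ for $m\ge2$, we obtain
$g<\beta+550\kappa$. Either $\beta>g$ or $\kappa\le\log((1+g)/\epsilon)$. In both
cases
\[
\rho\ge e^g\Big(\frac{\epsilon}{1+g}\Big)^{550},
\]
which proves (b).
\end{proof}

\begin{remark}
In the range $m\ge2\log_2n$ of \cite{MN} we have $L=o(m)$, so (\ref{eq:main})
becomes $\mu_*^2\sim2(n/m)\log(1/\delta)$. This is smaller than (\ref{eq:MN}) by
a factor of $8$, both at $\delta=1/2$ and as $\delta\to0$. At amplitude
$\mu_0^2=a\,n\log(1/\delta)$, for any fixed $a>0$, the least number of
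measurements of a reliable procedure is $L+O(1)$. For fixed $m$, (\ref{eq:sub})
gives
\[
\mu_*^2=n^{F_m/(F_m-1)+o(1)}\log(1/\delta),
\]
with exponents $3,\,2,\,\frac{11}7,\,\frac{15}{11}$ for $m=2,3,4,5$. Our
auxiliary constants are large, so at moderate $n$ and $m$ the explicit guarantee
(\ref{eq:MN}) may still be the more useful one.
\end{remark}

\begin{remark}
The closest earlier results on the number of measurements concern stable sparse
recovery. The algorithm of \cite{IPW} takes about
$2\log_{3/2}\log n\approx4.93\log\log n$ measurements. Price and Woodruff
\cite{PW} prove an $\Omega(\log\log n)$ bound by showing that the information
about the index grows at most geometrically, with an unspecified ratio.
Inequality (\ref{eq:rec}) follows their plan and finds the exact ratio in our
model. Its tools come from channel coding converses: a tail bound on a likelihood
ratio \cite{VH}, and a nearly scale-invariant reference density for a channel
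with unknown gain \cite{LM}. Likewise, the update of $\hat\mu_t$ in CRS is a form
of the decision-directed gain estimation familiar in communications.

On the SNR side, sequential screening applies Wald's test \cite{Wald}, which is
used coordinate by coordinate in \cite{MNseq,CT}. Comparison with pure noise
underlies the lower bounds of \cite{ACD,DA,Castro}, and Castro \cite{Castro}
obtains the constant $2$ in this way for a class with several sparsity levels.
The extension of CBS to $s$ non-zero entries in \cite{CASS} has constant $20$ and
takes $2s\log_2(n/s)$ measurements.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:low} uses reliability only for
$\mu\in[\mu_0,2\mu_0]$, so the theorem holds even if the amplitude is known to
within a factor of two. If $\mu$ is known \emph{exactly}, the delay disappears,
and (\ref{eq:main}) holds with $\log_{3/2}\log n$ in place of $L$. Two changes
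give this.

In CRS, divide by $\mu$ instead of $\hat\mu_{t-1}$ at every step, and take
$k_1=k$ and $k_{t+1}=k_t+\lfloor(k_t-1)/2\rfloor$. Then $\eta_t\le2^{-k_t-3}$ and
$k_t-2\ge(k-2)(3/2)^{t-1}$. In the lower bound, take $W\equiv1$ and replace
(\ref{eq:dens}) by $f_t\le1$. This gives (\ref{eq:rec}) with $\frac12b_{t-1}$ in
place of $\frac12b_{t-2}$. The remaining steps are unchanged, with $3/2$ for
$\lambda$ and $(3/2)^t$ for $F_t$.
\end{remark}

\end{document}
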